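# When Closed-Form Last Layer Training Maximizes Its Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

Galashov et al. (2025) train a network under squared loss by solving for its last layer in closed form. They prove that the full-batch method reaches a global minimum in the neural tangent kernel (NTK) regime. Their practical algorithm solves on mini-batches instead, with a proximal penalty $\lambda$. We ask how large $\lambda$ must be for the guarantee to survive, and show that the answer is set by the condition number $\kappa$ of the kernel. If $\lambda\ge C\kappa$, the algorithm converges exponentially fast to zero loss with high probability. If $\lambda\le\varepsilon\kappa$, then for every batch size up to the feature dimension there is a realizable problem on which it converges to the *global maximum* of the closed-form loss. This happens from the usual Gaussian initialization, at all sufficiently small learning rates, with probability bounded away from zero. The probability is close to one when the batch size is one or equals the feature dimension.

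## 1 Introduction

With a linear last layer and a squared loss, the best head for given features is explicit. Substituting it gives a loss $\mathcal L^\star$ of the features alone. This loss is non-convex, and it is largest when the features are orthogonal to the labels. Galashov et al. (2025, Theorem 5.2) show that full-batch gradient flow in the NTK regime nevertheless minimizes it almost surely.

The method they run, their Algorithm 1, is different. It fits the head to one mini-batch under a penalty $\lambda|W-W_t|^2$, and then takes a backbone gradient step on the same batch. Tuning $\lambda$ looks like a trade-off between a noisy head and a slow one. We show that it can also decide which critical point attracts the features. Our contributions are the following.

1. We give an exact identity showing that every movement of the head inflates the backbone. In ordinary SGD the corresponding term has the opposite sign (Section 3).
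2. We prove global convergence of the mini-batch algorithm, with constant step sizes and any batch size, when $\lambda\ge C\kappa$ (Section 4.1).
3. We prove that this order is optimal for every batch size up to the feature dimension. Below it, the features can grow like $t^{1/4}$ and become orthogonal to the labels, so that even refitting the head on all the data recovers nothing (Section 4.2).

### 1.1 Related Work

**Variable projection.** Eliminating linear parameters goes back to Golub and Pereyra (1973), and underlies the two-timescale analyses of Marion and Berthier (2023) and Barboni et al. (2025). Chowdhary et al. (2026) give rates under strong convexity. Dus (2026, Theorem 3.4) shows that the only non-optimal critical points of $\mathcal L^\star$ on the Grassmannian are its global maxima, which are unstable. In these results the head is optimal for the whole data set. We show that proximal mini-batch solves can make those maxima attracting.

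**Stochastic last layer solves.** Newman et al. (2021) show that backbone gradients are unbiased when the head solves the full problem, and propose a sampled approximation of that head. With frozen features, the proximal update is a damped block Kaczmarz method (Needell and Tropp, 2014). We know of no earlier theorem, positive or negative, on global convergence of the coupled algorithm.

**Reusing a batch.** In meta-learning, fitting and evaluating on the same data is known to bias the objective (Bai et al., 2021). Saunshi et al. (2021) show that such an objective with a ridge head rewards scaling up the features, which is the closest precedent for our mechanism. Their result concerns near-minimizers of the biased objective. Here the data are realizable, so every interpolant also minimizes the mini-batch objective, and the failure lies in the dynamics.

**Balancedness and averaging.** Our identity adapts the balancedness computation of Du et al. (2018), whose version under gradient noise is studied by Ziyin et al. (2024). That growing weights lower the effective learning rate is familiar from Arora et al. (2019). We average over the head by the Poisson equation method of Benveniste et al. (1990).

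## 2 Background

**Regression in the NTK regime.** We write $|\cdot|$ for Euclidean and Frobenius norms, $\|\cdot\|$ for the operator norm, and $\sigma_d$ for the $d$-th singular value. There are $n>d$ examples, with labels $y\in\mathbb R^{1\times n}$, $|y|=1$, and features $\Phi\in\mathbb R^{d\times n}$. The head is $W\in\mathbb R^{1\times d}$. For $\Phi$ of rank $d$, put

$$H=\Phi\Phi^\top,\qquad W^\star=y\Phi^\top H^{-1},\qquad \rho=y-W^\star\Phi,\qquad \mathcal L^\star(\Phi)=|\rho|^2\in[0,1].$$

In the NTK regime (Jacot et al., 2018), features move by kernel gradient descent with a fixed matrix $K$. The rows of $\Phi_0$ are independent $\mathcal N(0,K_0)$ vectors. We normalize the kernels so that

$$\kappa^{-1}I\preceq K\preceq I,\qquad \nu^{-1}K\preceq K_0\preceq K. \tag{1}$$

**Proximal closed-form SGD.** The batches $S_t$ are independent uniform $B$-subsets of the examples. Let $\Pi_S$ be the coordinate projection onto $S$, so that $\mathbb E\Pi_S=pI$ with $p=B/n$. Starting from $W_0=0$, the algorithm sets

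$$W_{t+1}=\arg\min_W\ |(y-W\Phi_t)\Pi_{S_t}|^2+\lambda|W-W_t|^2,\qquad \Phi_{t+1}=\Phi_t+2\alpha W_{t+1}^\top e_tK,$$

where $e_t=(y-W_{t+1}\Phi_t)\Pi_{S_t}$ and $\alpha$ is the learning rate. Let $Q_S$ be $(\lambda I+\Phi_S^\top\Phi_S)^{-1}$, padded with zeros to size $n\times n$. Solving for the head gives

$$v_t=(y-W_t\Phi_t)Q_{S_t},\qquad \Delta_t:=W_{t+1}-W_t=v_t\Phi_t^\top,\qquad \Phi_{t+1}=\Phi_t+2\alpha\lambda W_{t+1}^\top v_tK, \tag{2}$$

and $e_t=\lambda v_t$. All our results concern (2). For a linear backbone with standard Gaussian weights this recursion is exact, with $K=K_0$ the Gram matrix of the inputs.

## 3 Head Updates Inflate the Backbone

Let $A_t=\Phi_tK^{-1/2}$, which plays the role of the backbone weights, and let $D_t=A_{t+1}-A_t$.

**Proposition 3.1.** *For all $\alpha,\lambda>0$ and every sequence of batches,*

$$A_tA_t^\top=A_0A_0^\top+2\alpha\lambda W_t^\top W_t+\sum_{k<t}\big(2\alpha\lambda\,\Delta_k^\top\Delta_k+D_kD_k^\top\big).$$

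*Proof.* By (2), $D_kA_k^\top=2\alpha\lambda W_{k+1}^\top\Delta_k$. Also

$$W_{k+1}^\top\Delta_k+\Delta_k^\top W_{k+1}=W_{k+1}^\top W_{k+1}-W_k^\top W_k+\Delta_k^\top\Delta_k. \tag{3}$$

Expand $(A_k+D_k)(A_k+D_k)^\top$ and sum over $k$. ∎

Ordinary SGD with head learning rate $1/(2\lambda)$ backpropagates through $W_k$ rather than $W_{k+1}$. The same computation then gives $-\Delta_k^\top\Delta_k$.

## 4 Theoretical Analyses

Proposition 3.1 suggests a race between two effects. Suppose the labels lie along the smallest eigenvector of $K$. Then the useful component of the features grows at a relative rate of about $\alpha/\kappa$ per step. Meanwhile $|\Delta_k|\approx1/\lambda$, so the head's fluctuations inflate the other components at a rate of about $\alpha/\lambda$. The two theorems below make this heuristic precise.

### 4.1 Convergence to a Global Minimum

**Theorem 4.1.** *Fix $n>d$, $1\le B\le n$, $\nu\ge1$ and $\delta>0$. There is a constant $C$ with the following property. For all $y,K,K_0$ as in Section 2, all $\lambda\ge C\kappa$, and all sufficiently small $\alpha$, the loss $|y-W_t\Phi_t|^2$ tends to zero exponentially fast with probability at least $1-\delta$.*

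The proof is in Appendix A. Its main estimate is that the accumulated loss $\alpha\sum_t\mathcal L^\star(\Phi_t)$ is $O(\kappa)$, with no logarithmic factor. The total inflation is then $O(\kappa/\lambda)$.

### 4.2 Convergence to the Global Maximum

Let $B\le d$, and define $X=(x_1,\dots,x_n)\in\mathbb R^{d\times n}$ as follows.

- If $B=1$, take the $n=2d$ signed coordinate vectors.
- If $B\ge2$, take the $n=d+1$ vertices of a centred regular simplex.

Scale $X$ so that $XX^\top=I$, and set

$$y=n^{-1/2}(1,\dots,1),\qquad K=X^\top X+\kappa^{-1}(I-X^\top X). \tag{4}$$

Any $B$ columns of $X$ are linearly independent, and $yX^\top=0$. Flipping the sign of both an example and its label does not affect the algorithm. So for $B=1$, the instance amounts to $d$ pairs of nearly identical inputs with opposite labels.

**Theorem 4.2.** *Fix $1\le B\le d$ and $\nu\ge1$. There are $\varepsilon,C,\pi>0$ with the following property. Take (4) with $\kappa\ge1/\varepsilon$, and any $K_0$ satisfying (1). For all $0<\lambda\le\varepsilon\kappa$ and all sufficiently small $\alpha$, with probability at least $\pi$,*

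$$\inf_t\mathcal L^\star(\Phi_t)\ge1-\frac C\kappa,\qquad \lim_{t\to\infty}\mathcal L^\star(\Phi_t)=1,\qquad |\Phi_t|\asymp t^{1/4}\ \text{ as }t\to\infty.$$

*If $B=1$ or $B=d$, then $\pi$ can be any prescribed number below one, with $\varepsilon$ and $C$ depending on it.*

The proof is in Appendix B. Both kernels are positive definite, so the full-batch guarantee covers this instance. Mini-batch noise does not eventually free the iterates, because the effective step size falls like $1/t$ as the features grow.

The two theorems also limit what can be gained from a safe closed-form step. On the successful runs in the proof of Theorem 4.1 the features stay bounded, and

$$\Delta_t=\lambda^{-1}(y-W_t\Phi_t)\Pi_{S_t}\Phi_t^\top\big(I+\Phi_t\Pi_{S_t}\Phi_t^\top/\lambda\big)^{-1}.$$

This is a gradient step up to a relative error $O(1/\kappa)$. For $B\le d$, Theorem 4.2 rules out a general guarantee for any $\lambda$ of smaller order.

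## 5 Conclusion

For batches no larger than the feature dimension, the proximal coefficient needed to retain the NTK guarantee is of order $\kappa$ in the worst case. Below that order, the algorithm can maximize the loss it was derived from.

Our results concern scalar outputs, constant $\lambda$, a fixed kernel, and a head without a bias term. The constants depend on the problem dimensions. We ran no experiments, and make no claim about how often the failure occurs on natural data. We do not know the threshold for $B>d$, or whether the failure probability can approach one for $1<B<d$. Algorithm 2 of Galashov et al. reverses the order of the two updates, so Proposition 3.1 does not apply to it. Whether it tolerates a smaller $\lambda$ is open.

## Appendix A. Analysis of Large Proximal Coefficients

Both appendices use the following form of the head update:

$$W_+=W(I-P_S)+b_S,\qquad P_S=\Phi Q_S\Phi^\top,\quad b_S=yQ_S\Phi^\top.$$

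We have $0\preceq P_S\preceq I$ and $\mathbb EP_S\succeq\varrho I$, where $\varrho=p\,\sigma_d(\Phi)^2/(\lambda+\|\Phi\|^2)$. Hence, for every row vector $w$ and every $k\ge2$,

$$\mathbb E|w(I-P_S)|^k\le|w|^{k-2}\,\mathbb E|w(I-P_S)|^2\le(1-\varrho)|w|^k. \tag{5}$$

We now prove Theorem 4.1. Constants $c,C$ depend only on $n,d,B,\nu,\delta$. Constants in $O_*(\cdot)$ may also depend on $\kappa$ and $\lambda$, but not on $\alpha$. We take $\lambda/\kappa$ large and then $\alpha$ small. Write

$$\ell=\mathcal L^\star(\Phi),\quad \mu=1-\ell,\quad w=W-W^\star,\quad r=y-W\Phi=\rho-w\Phi,\quad z=\ell+|w|^2.$$

### A.1 Localization

By (1), the rows of $A_0$ have covariance between $I/\nu$ and $I$. Also $\mu\ge|\Phi y^\top|^2/\|\Phi\|^2$, and the entries of $\Phi_0y^\top$ are Gaussian with variance at least $1/(\nu\kappa)$. So with probability at least $1-\delta/4$,

$$\sigma_d(A_0)\ge c,\qquad |A_0|\le C,\qquad \mu_0\ge c/\kappa.$$

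Condition on such an initialization. For a small constant $c_1\le1/2$, let $\tau$ be the first time at which

$$\mu_t<c_1/\kappa,\qquad\text{or}\qquad |A_t|^2>|A_0|^2+1,\qquad\text{or}\qquad |w_t|>\alpha^{-1/10}.$$

Proposition 3.1 gives $\sigma_d(A_t)\ge\sigma_d(A_0)$. Since $\mu=|W^\star\Phi|^2$, for $t<\tau$ we have

$$\|\Phi\|\le C,\qquad \sigma_d(\Phi)\ge c\kappa^{-1/2},\qquad |W^\star|\ge c\kappa^{-1/2}.$$

From (2) we then get

$$|e|\le|r|\le\sqrt\ell+C|w|,\qquad |e-r\Pi_S|+|\Delta|\le C|r|/\lambda,\qquad |D|=O_*(\alpha^{0.9}\sqrt z)=O_*(\alpha^{0.8}).$$

All one-step estimates below are for $t<\tau$, and $\mathbb E_t$ conditions on the past.

### A.2 One-Step Estimates

**The head.** Let $J=wH^{-1}w^\top$. We have $\Delta=\lambda^{-1}e\Phi^\top$, $r\Phi^\top=-wH$ and $\|H^{-1}\Phi\|\le C\sqrt\kappa$. Therefore

$$\mathbb E_t(w+\Delta)H^{-1}(w+\Delta)^\top\le J-\frac{2p}\lambda|w|^2+\frac{C\sqrt\kappa}{\lambda^2}|w||r|+\frac{|r|^2}{\lambda^2}.$$

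The cross term is at most $\frac p{4\lambda}|w|^2+C\kappa\lambda^{-3}|r|^2$. The backbone step changes $W^\star$ and $H^{-1}$ by $O_*(|D|)$, and hence changes $J$ by $O_*(\alpha^{0.8}z)$. Thus

$$\mathbb E_tJ_{t+1}\le J_t-\frac p\lambda|w_t|^2+\frac C{\lambda^2}\ell_t. \tag{6}$$

**The backbone.** The gradient of $\ell$ with respect to $A$ is $-2g$, where $g=W^{\star\top}\rho K^{1/2}$. Put $\Lambda=|W^\star|^2+|\rho K^{1/2}|^2$. Since $|g|=|W^\star||\rho K^{1/2}|$,

$$c\sqrt\ell/\kappa\le|W^\star|\sqrt{\ell/\kappa}\le|g|\le\Lambda,\qquad \Lambda\ell\le C\kappa|g|^2. \tag{7}$$

Expanding $D=2\alpha(W^\star+w+\Delta)^\top eK^{1/2}$ gives $\mathbb E_tD=2\alpha p(g+\xi)$, with

$$|\xi|\le C\sqrt\Lambda|w|+C|w|^2+\frac C\lambda\big(|W^\star|\sqrt\ell+\ell\big).$$

By (7), the last term is at most $C(\kappa/\lambda)|g|$. It follows that $|g||\xi|\le\frac14|g|^2+C\Lambda|w|^2$, and so

$$\mathbb E_t\ell_{t+1}\le\ell_t-3\alpha p|g|^2+C\alpha\Lambda|w|^2+O_*(\alpha^{1.8}z). \tag{8}$$

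### A.3 A Lyapunov Function

Let $\eta=|yK^{1/2}|$ and define

$$\Psi(\ell)=\int_{1-\ell}^1\Big(\frac1{m^2}+\frac{\kappa\eta^2}{(m+\eta^2)^2}\Big)\,dm.$$

Then $\Psi'\ge1$ and $\mu^{-1}-1\le\Psi\le\mu^{-1}+\kappa$. We claim that

$$\Psi'(\ell)\,|g|^2\ge c\,\ell. \tag{9}$$

Indeed, $\mu=W^\star\Phi y^\top\le C|W^\star|\eta$, so $|W^\star|\ge c\mu/\eta$. If $\mu\le\eta^2/4$, then $|\rho K^{1/2}|\ge\eta-\sqrt\mu\ge\eta/2$. Hence $|g|\ge c\mu$, and the first term of $\Psi'$ gives (9). Otherwise $\mu+\eta^2\le5\mu$. Since $|g|^2\ge c\mu^2\ell/(\kappa\eta^2)$, the second term gives (9).

Now set

$$\mathcal V=\Psi(\ell)+C_1\alpha\lambda\,\Psi'(\ell)\,\Lambda\,J.$$

The weight $\Psi'\Lambda$ is smooth in $A$, so it changes by $O_*(\alpha^{0.8})$ in one step. By (6) and (8),

$$\mathbb E_t\mathcal V_{t+1}-\mathcal V_t\le\alpha\Psi'\Big[-3p|g|^2+(C-C_1p)\Lambda|w|^2+\frac{CC_1}\lambda\Lambda\ell\Big]+O_*(\alpha^{1.8}z).$$

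Choose $C_1$ large, and then $\lambda/\kappa$ large. Using (7), (9) and $\Lambda\ge c/\kappa$, we obtain

$$\mathbb E_t\mathcal V_{t+1}\le\mathcal V_t-c\alpha\big(\ell_t+|w_t|^2/\kappa\big). \tag{10}$$

For small $\alpha$ we have $\mathcal V_0\le C_0\kappa$, with $C_0$ independent of $c_1$. Summing (10), and then (6), yields

$$\alpha\,\mathbb E\sum_{t<\tau}z_t\le C\kappa. \tag{11}$$

### A.4 Exit Probabilities

An exit through $\mu$ forces $\mathcal V_\tau\ge\kappa/(2c_1)$. The stopped process $\mathcal V_{t\wedge\tau}$ is a nonnegative supermartingale, so this has probability at most $2C_0c_1$. We fix $c_1$ to make it at most $\delta/4$.

By Proposition 3.1 and (11), the expectation of $(|A_\tau|^2-|A_0|^2)1_{\tau<\infty}$ is at most $C\kappa/\lambda+O_*(\alpha^{0.8})$. This variable is nonnegative, so an exit through $A$ has probability at most $\delta/4$.

Finally, $w_{t+1}=w_t(I-P_{S_t})+O_*(\sqrt{\ell_t}+\alpha^{0.9}|w_t|)$. By (5) and Young's inequality,

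$$\mathbb E_t|w_{t+1}|^{20}\le|w_t|^{20}+O_*(\ell_t).$$

With (11), this gives $\mathbb E|w_{t\wedge\tau}|^{20}=O_*(1/\alpha)$. An exit through $w$ therefore has probability $O_*(\alpha)\le\delta/4$.

Before $\tau$ we have $\mathcal V=O_*(z)$ and $z=O_*(\mathcal V/\alpha)$. By (10), $\mathbb E[\mathcal V_t1_{t<\tau}]$ decays geometrically. The Borel–Cantelli lemma shows that $|r_t|^2\le Cz_t$ decays exponentially, almost surely on $\{\tau=\infty\}$. ∎

## Appendix B. Analysis of Small Proximal Coefficients

We prove Theorem 4.2 in four steps. We average over the head, study features in the row space of $X$, control the remaining component, and return to the random iterates.

### B.1 The Averaged Flow

Call $\Phi$ *admissible* if it has rank $d$ and any $B$ of its columns are independent. Treat $\gamma=2\alpha\lambda$ as a separate parameter. For admissible $\Phi$, recursion (2) then makes sense at $\lambda=0$ as well. It is invariant under

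$$(\Phi,W,\lambda,\gamma)\mapsto(\Phi/s,\ sW,\ \lambda/s^2,\ \gamma/s^4). \tag{12}$$

Freeze $\Phi$. By (5), the head has a unique stationary law. Its moments $m=\mathbb EW$ and $\Sigma=\mathbb EW^\top W$ are the unique solutions of

$$m\,\mathbb EP_S=\mathbb Eb_S,$$

$$\Sigma-\mathbb E(I-P_S)\Sigma(I-P_S)=\mathbb E\big[b_S^\top b_S+(I-P_S)m^\top b_S+b_S^\top m(I-P_S)\big].$$

The matrix $(1+\lambda)Q_S$ is smooth in $\Phi$ and $\zeta=1/(1+\lambda)\in[0,1]$, and equals $\Pi_S$ at $\zeta=0$. Multiply both equations by $1+\lambda$. At $\zeta=0$ their left sides become $p\,mH$ and $p(H\Sigma+\Sigma H)$, which are still invertible linear maps. So $m$ and $\Sigma$ are smooth in $(\Phi,\zeta)$, with values $W^\star$ and $W^{\star\top}W^\star$ at $\zeta=0$.

Let $h(\Phi,\lambda)=\mathbb E[W_+^\top v]$ under the stationary law. The *averaged flow* is $\dot\Phi=h(\Phi,\lambda)K$. The preceding facts give

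$$(1+\lambda)^2h=p(1+\lambda)W^{\star\top}\rho+\tilde h,\qquad h(s\Phi,s^2\lambda)=s^{-3}h(\Phi,\lambda), \tag{13}$$

where $\tilde h$ is smooth in $(\Phi,\zeta)$. Stationarity and (3) give

$$h\Phi^\top+\Phi h^\top=\mathbb E\Delta^\top\Delta. \tag{14}$$

**Lemma B.1.** *Fix a compact set of admissible matrices, and upper bounds on $\lambda\ge0$ and on a time $t_*$. There are $c,C>0$ such that the following holds for all small $\gamma$ and all $W_0$. Suppose the averaged flow $\varphi$ started at $\Phi_0$ stays in the compact set on $[0,t_*]$. Let $k=\lfloor t_*/\gamma\rfloor$ and $\Omega=\{\max_{t\le k}|\Phi_t-\varphi(\gamma t)|\le\gamma^{1/4}\}$. Then*

$$\mathbb P(\Omega^c)\le C\gamma^{1/2}(1+|W_0|^4),\qquad \mathbb E[|W_k|^41_\Omega]\le C+(1-c)^k|W_0|^4.$$

*Proof.* Stop at time $k$, or when $\Phi_t$ leaves a compact admissible neighbourhood of the set. Before stopping, $|W_{t+1}|\le|W_t|+C$, and (5) gives $\mathbb E_t|W_{t+1}|^4\le(1-c)|W_t|^4+C$. This proves the second claim. It also shows that $Z=\sum_t(1+|W_t|^4)$, summed over times before stopping, has $\mathbb EZ\le C(1+|W_0|^4)/\gamma$.

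The transition operator $\mathcal T_\Phi$ of the head preserves polynomials of degree at most two in $W$. By (5), its spectral radius on these polynomials modulo constants is below one. So there is such a polynomial $\chi(\Phi,\cdot)$, with matrix coefficients smooth in $(\Phi,\lambda)$, satisfying

$$\chi-\mathcal T_\Phi\chi=\mathbb E_S[W_+^\top v]-h.$$

Consequently

$$W_{t+1}^\top v_t-h(\Phi_t,\lambda)=\xi_t+\chi(\Phi_t,W_t)-\chi(\Phi_t,W_{t+1}),$$

where $\xi_t$ is a martingale difference with $\mathbb E_t|\xi_t|^2\le C(1+|W_t|^4)$.

Since $|\Phi_{t+1}-\Phi_t|\le C\gamma(1+|W_t|^2)$, summation by parts bounds every partial sum of the $\chi$ terms by $C(\sqrt Z+\gamma Z)$. Doob's and Markov's inequalities now show that $\gamma$ times every partial sum of the left side is at most $c\gamma^{1/4}$, except with probability $C\gamma^{3/2}\,\mathbb EZ$. The discrete Gronwall inequality gives the first claim, and rules out early stopping on the same event. ∎

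### B.2 Features in the Row Space of $X$

For invertible $U\in\mathbb R^{d\times d}$, consider the *reduced flow* $\dot U=h(UX,\lambda)X^\top$. Put

$$\Gamma=U^\top U,\quad f=WU,\quad u=vX^\top,\quad N=\mathbb Eu^\top u,\quad \beta_S=y_SX_S^+,\quad M_S=XQ_SX^\top.$$

From (2) and (14),

$$u=(\beta_S-f)M_S,\qquad f_+=f+u\Gamma,\qquad \tfrac d{dt}UU^\top=UNU^\top. \tag{15}$$

We have $N\ne0$. Otherwise $fX_S=y_S$ for all $S$, contradicting $yX^\top=0$. So $s=|U|/\sqrt d$ is strictly increasing, and $\sigma_d(U)$ is nondecreasing.

Set $\hat U=U/s$ and $\vartheta=\lambda/s^2$, and let a prime denote $d/d\log s$. By (13), the reduced flow takes the form

$$\hat U'=F(\hat U,\vartheta),\qquad \vartheta'=-2\vartheta.$$

Let $T=\hat U^\top\hat U-I$ if $B\ge2$, and let $T$ be the diagonal part of that matrix if $B=1$. Let $\mathcal M$ be the set of invertible $\hat U$ with $T=0$.

**Lemma B.2.**

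1. *As $\lambda\to\infty$, $(1+\lambda)^2h(UX,\lambda)X^\top$ tends to a fixed positive multiple of $U$.*
2. *For $U\in\mathcal M$ and every $\lambda\geq 0$, $h(UX,\lambda)$ is a multiple of $UX$.*
3. *At $\vartheta=0$, each point of $\mathcal M$ has a neighbourhood on which $(|T|^2)'\le-c|T|^2$.*
4. *If $B=1$ or $B=d$, then along every reduced trajectory $s\to\infty$ and $\hat U$ has a limit point in $\mathcal M$.*

*Proof.* The symmetry group of $\{x_i\}$ acts absolutely irreducibly on $\mathbb R^d$ and fixes no nonzero vector. We use this through Schur's lemma.

**Part 1.** Here $W^\star=0$, so $m=O(\zeta)$ and $\Sigma=\zeta\Sigma_\infty+O(\zeta^2)$ for some $\Sigma_\infty$. By symmetry, $\mathbb E[X\Pi_Sy^\top y\Pi_SX^\top]=bI$ with $b>0$. Thus $N=\zeta^2bI+O(\zeta^3)$. Since $y(\mathbb EQ_S)X^\top=O(\zeta^2)$,

$$hX^\top=\mathbb EW^\top u+UN=\zeta^2(bI-p\Sigma_\infty)U+O(\zeta^3).$$

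Substituting into the last equation of (15) gives $p(\Sigma_\infty UU^\top+UU^\top\Sigma_\infty)=bUU^\top$. Hence $p\Sigma_\infty=\frac b2I$, and the limit is $\frac b2U$.

**Parts 2–4 for $B=1$.** The columns of $UX$ are $\pm\phi_j$. Let $g_j=|\phi_j|^2$. By sign symmetry $m=0$. For a batch consisting of $\pm\phi_j$,

$$I-(I-P_S)^2=n(2\lambda+g_j)\,b_S^\top b_S.$$

The solution of the equation for $\Sigma$ is monotone in its right side, by the Neumann series. Hence

$$\frac I{2\lambda+g_{\max}}\preceq n\Sigma\preceq\frac I{2\lambda+g_{\min}}. \tag{16}$$

With $k_j=n\phi_j^\top\Sigma\phi_j$, the columns of $h$ are

$$\pm\frac1{n^2}\Big[\frac{(1+k_j)\phi_j}{(\lambda+g_j)^2}-\frac{n\Sigma\phi_j}{\lambda+g_j}\Big].$$

If the $g_j$ are equal, then $\Sigma$ is scalar by (16), which proves part 2. In general,

$$\dot g_j=\frac2{n^2}\,\frac{g_j-\lambda k_j}{(\lambda+g_j)^2},\qquad \frac d{dt}\log\det UU^\top=\operatorname{tr}N=\frac1{n^2}\sum_j\frac{1+k_j}{(\lambda+g_j)^2}.$$

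At $\lambda=0$ the first equation gives $T'=-4T+O(|T|^2)$, which proves part 3.

For part 4, (16) gives $\lambda k_j\le g_j/2$. So $g_j\asymp\sqrt t$ for large $t$, and the $k_j$ are bounded. Substituting back gives $g_j=2\sqrt t/n+O(1)$, and then $k_j=1+O(t^{-1/2})$ by (16). Thus $T\to0$ and $\operatorname{tr}N=d/(2t)+O(t^{-3/2})$. It follows that $\det UU^\top\asymp t^{d/2}\asymp s^{2d}$, so the limit points of $\hat U$ are invertible.

**Part 2 for $B\ge2$.** Since $h(O\Phi,\lambda)=Oh(\Phi,\lambda)$ for orthogonal $O$, we may take $U=I$. Column $i$ of $h$ is fixed by every symmetry of the simplex that fixes $x_i$, so it is a multiple of $x_i$. By transitivity, the multiple does not depend on $i$.

**Part 3 for $B\ge2$.** Take $\lambda=0$ and $s=1$, so that $\Gamma=I+T$ with $\operatorname{tr}T=0$. The matrix $N$ depends only on $\Gamma$, and is scalar at $T=0$. By (15),

$$\tfrac d{dt}|T|^2=2\operatorname{tr}(\Gamma TN)-\tfrac2d|T|^2\operatorname{tr}(\Gamma N)=2\langle T,N\rangle+O(|T|^3).$$

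Write $\langle T,N\rangle=\mathcal Q(T)+O(|T|^3)$ with $\mathcal Q$ a quadratic form. We must show that $\mathcal Q$ is negative definite.

Let $P$ be the orthogonal projection onto the span of $X_S$. Write $P^\perp=I-P$ and $\beta=\beta_S$, so that $\beta=\beta P$. By symmetry,

$$\mathbb EP=qI,\qquad \mathbb E\beta=0,\qquad \mathbb E\beta^\top\beta=\omega qI,$$

where $q=B/d$ and $\omega>0$. To first order in $T$,

$$M_S=P-PTP,\qquad f_+=fP^\perp+\beta+(\beta-f)PTP^\perp.$$

At $T=0$ the stationary moments are $\mathbb Ef=0$ and $\mathbb Ef^\top f=\omega I$. Their first-order corrections $m_1$ and $\Sigma_1$ satisfy

$$qm_1=\mathbb E\beta TP^\perp=-\mathbb E\beta TP,$$

$$\Sigma_1-\mathbb EP^\perp\Sigma_1P^\perp=\mathbb E\big[\beta^\top(\beta T+m_1)P^\perp\big]+\text{transpose}. \tag{17}$$

Define

$$\Xi=\mathbb E|(\beta T+m_1)P|^2=\mathbb E|\beta TP|^2-q|m_1|^2\ge0.$$

Expanding $\langle T,N\rangle=\mathbb E\,uTu^\top$ gives

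$$\mathcal Q(T)=\langle\mathbb EPTP,\Sigma_1\rangle-2\Xi-2\omega\,\mathbb E|PTP|^2.$$

Under the symmetric group on $d+1$ letters, the traceless symmetric matrices split into the non-isomorphic, absolutely irreducible representations $(d,1)$ and $(d-1,2)$, the second being absent for $d=2$ (Fulton and Harris, 1991, Lecture 4). The form $\mathcal Q$ is invariant, so it suffices to take $T\ne0$ in one component. There $\mathbb EPTP=aT$ for a scalar $a$, and

$$a|T|^2=\mathbb E|PTP|^2,\qquad (q-a)|T|^2=\mathbb E|PTP^\perp|^2.$$

If $a=0$, then $x_i^\top Tx_j=0$ for all $i,j$, because $B\ge2$. This forces $T=0$. Hence $0<a\le q$.

Pairing (17) with $T$ gives $(2q-a)\langle T,\Sigma_1\rangle=2(\omega q|T|^2-\Xi)$. Therefore

$$\mathcal Q(T)=-\frac{4q\,\Xi+2\omega a(q-a)|T|^2}{2q-a}.$$

This is negative if $a<q$. If $a=q$, then $PTP^\perp=0$ for every batch. In that case $m_1=0$ and $\Xi=\omega q|T|^2>0$, so it is again negative.

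**Part 4 for $B=d\geq 2$.** Constants here may depend on the trajectory. Each $X_S$ is invertible and $\sigma_d(U)\ge c$. So $\|I-P_S\|\le1-c$ and $|b_S|\le C$. The stationary head is therefore bounded, and the flow exists for all time by (14).

Let $L_S=(X_SX_S^\top)^{-1}$. Then $M_S=(\Gamma+\lambda L_S)^{-1}$, so $c\Gamma^{-1}\preceq M_S\preceq\Gamma^{-1}$ and $\|UM_S\|\le1/\sigma_d(U)$. Hence

$$f_+-\beta_S=\lambda(WU-\beta_S)M_SL_S=O(1/\sigma_d(U)). \tag{18}$$

Thus $z=\beta_S-f$ is bounded under the stationary law. Independence of $S$ and $f$ gives $\mathbb Ez^\top z\succeq\omega I$. Two applications of Jensen's inequality now give

$$-\tfrac d{dt}\operatorname{tr}\Gamma^{-1}=\mathbb E\,u\Gamma^{-1}u^\top\ge\mathbb E\,zM_S^3z^\top\ge c\,\mathbb E(zM_Sz^\top)^3\ge c(\operatorname{tr}\Gamma^{-1})^3.$$

So $\sigma_d(U)\to\infty$. By (18), $\Gamma N\Gamma=\mathbb E(f_+-f)^\top(f_+-f)\to2\omega I$. By (15), each eigenvalue $g$ of $UU^\top$ satisfies $\dot g=(2\omega+o(1))/g$ almost everywhere. All eigenvalues are thus asymptotic to $2\sqrt{\omega t}$, and $T\to0$. ∎

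### B.3 Trapping the Averaged Flow

For general features write $\Phi=UX+V$ with $VX^\top=0$. Define $s,\hat U,\vartheta,T$ from $U$ as before, and put $\hat V=V/s$. Since $\Phi y^\top=Vy^\top$ and $H\succeq UU^\top$,

$$1-\mathcal L^\star(\Phi)\le|\hat V|^2/\sigma_d(\hat U)^2. \tag{19}$$

The averaged flow is $\dot U=hX^\top$ and $\dot V=\kappa^{-1}h(I-X^\top X)$.

Let $\hat U$ range over a compact set of invertible matrices. At $\Phi/s$ we have $W^\star=O(|\hat V|)$ and $\rho X^\top=-W^\star\hat U=O(|\hat V|)$. A smooth function of $\hat U$ that vanishes on $\mathcal M$ is $O(|T|)$. Also, $\langle\tilde h(\hat UX,\vartheta)X^\top,\hat U\rangle$ is bounded below by a positive constant for $\vartheta\in[0,\infty]$, by (15) and Lemma B.2(1).

So, while $|\hat V|+\vartheta|\hat V|^2$ is small, $s$ increases. Using $\log s$ as time, (13) and Lemma B.2(1–2) give

$$\begin{aligned}
\hat U'&=F(\hat U,\vartheta)+O\big(|\hat V|+\vartheta|\hat V|^2\big),\qquad |F|\le\frac{C|T|}{1+\vartheta},\\
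\hat V'&=-\hat V+\kappa^{-1}O\big(|T|+(1+\vartheta)|\hat V|\big),\qquad \vartheta'=-2\vartheta.
\end{aligned} \tag{20}$$

The constants do not depend on $\kappa$ or $\lambda$.

**Traps.** Fix $U_*\in\mathcal M$. We have $F(\hat U,\vartheta)-F(\hat U,0)=O(\vartheta|T|)$. By Lemma B.2(3), there are therefore $r_*,\vartheta_*>0$ such that

$$(|T|^2)'\le-c|T|^2+C|T||\hat V|$$

whenever $|\hat U-U_*|\le r_*$, $\vartheta\le\vartheta_*$ and $\hat V$ is small. Put

$$\mathcal E=\big(|T|^2+\kappa^{1/2}|\hat V|^2\big)^{1/2}.$$

In $(\mathcal E^2)'$, the cross terms are $O(\kappa^{-1/4}\mathcal E^2)$. So for large $\kappa$ we have, in this region,

$$\mathcal E'\le-c\,\mathcal E,\qquad |\hat U'|\le C\mathcal E. \tag{21}$$

Hence $\mathcal G=|\hat U-U_*|+(C/c)\mathcal E$ is nonincreasing there. We call $\{\mathcal G<r_*/2,\ \vartheta<\vartheta_*/2\}$ the *trap* at $U_*$.

**Reaching a trap.** Suppose that initially

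$$R^{-1}\le s\le R,\qquad |\hat V|\le R\kappa^{-1/2},\qquad \hat U\in\mathcal C, \tag{22}$$

where $\mathcal C$ is a compact set of invertible matrices. Then $\vartheta\le R^2\varepsilon\kappa$.

Take $\varepsilon$ small. As long as $\hat U$ stays in a fixed compact set and $|\hat V|\le2R\kappa^{-1/2}$, (20) applies and shows that

$$\max\big(|\hat V|,R\kappa^{-1/2}\big)\ \text{ is nonincreasing.} \tag{23}$$

The error in the equation for $\hat U$ is then $O_R(\kappa^{-1/2}+\vartheta/\kappa)$. Integrate it until $\vartheta$ falls below any fixed level, and for any bounded time afterwards. The result is $O(\kappa^{-1/2}\log\kappa+\varepsilon)$, which tends to zero with $\varepsilon$.

*For general $B$,* let $\mathcal C$ be a small ball around $U_*=I$. Near $I$ we have $|F|\le C|\hat U-I|/(1+\vartheta)$. The integral of $1/(1+\vartheta)$ over the period $\vartheta\ge\vartheta_*/4$ is bounded, whatever the initial $\vartheta$. By Gronwall's inequality, $|\hat U-I|$ stays below a constant times the sum of its initial value and the integrated error. So the flow reaches the trap if first $\mathcal C$, and then $\varepsilon$, is small enough. The choice of $\mathcal C$ does not depend on $R$.

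The rows of $U_0$ are Gaussian with covariance between $I/\nu$ and $I$, and $\mathbb E|V_0|^2\le dn/\kappa$. For large $R$, the probability of (22) is thus at least a positive constant $2\pi$.

*For $B\in\{1,d\}$,* given $\pi<1$, choose $R$ and $\mathcal C$ so that (22) has probability at least $(1+\pi)/2$. Let $\mathcal C'$ be a compact neighbourhood of $\mathcal C$ among normalized invertible matrices. Since $|F|\le C/(1+\vartheta)$, we can fix $\vartheta_1$ so large that, for small $\varepsilon$, $\hat U$ stays in $\mathcal C'$ until $\vartheta\le\vartheta_1$.

By Lemma B.2(4), every reduced trajectory from the compact set $\mathcal C'\times[0,\vartheta_1]$ enters a trap. Traps are open, so finitely many traps and a bounded time suffice. By continuous dependence, and since $\kappa^{1/2}|\hat V|^2\le R^2\sqrt\varepsilon$, the solutions of (20) enter them too when $\varepsilon$ is small.

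In both cases $\hat U$ stays in a compact set of invertible matrices that does not depend on $\kappa$ or $\lambda$.

### B.4 Trapping the Algorithm

Fix $\kappa$ and $\lambda$, and condition on (22). Constants may now depend on $\kappa$ and $\lambda$. The averaged flow reaches a trap in bounded time, within a compact admissible set. By Lemma B.1, the algorithm follows it there to within $O(\alpha^{1/4})$, except with probability $O(\alpha^{1/2})$.

Divide the rest of the run into epochs. At the start of epoch $j$, use (12) to rescale the current scale $s_j$ to one. The step size becomes $\gamma_j=2\alpha\lambda/s_j^4$, and the epoch lasts $\lfloor1/\gamma_j\rfloor$ steps. Call the epoch *successful* if the event $\Omega$ of Lemma B.1 holds with $t_*=1$.

Suppose that $\mathcal G<r_*$, $\vartheta\le\vartheta_*$ and $|\hat V|\le2R\kappa^{-1/2}$ at the start of a successful epoch. Over unit time, the averaged flow multiplies $s$ by a factor that is bounded and bounded away from one. The functions $\mathcal G$, $\mathcal E$ and $|\hat V|$ are Lipschitz in the rescaled features. So (21) gives

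$$1+c\le\frac{s_{j+1}}{s_j}\le C,\qquad \mathcal G_{j+1}\le\mathcal G_j+C\gamma_j^{1/4},\qquad \mathcal E_{j+1}\le(1-c)\mathcal E_j+C\gamma_j^{1/4}.$$

Throughout the epoch, $\mathcal G$, $\mathcal E$ and the quantity in (23) exceed their starting values by at most $C\gamma_j^{1/4}$.

Along successful epochs the $\gamma_j$ decrease geometrically, so $\sum_j\gamma_j^{1/4}=O(\alpha^{1/4})$. For small $\alpha$, the three starting conditions therefore persist by induction.

Each rescaling multiplies $W$ by at most $C$. By the second bound of Lemma B.1, the fourth moment of the rescaled head at the start of epoch $j$, restricted to success so far, is bounded uniformly in $j$. The probability that some epoch fails is thus at most $C\alpha^{1/2}\sum_j(1+c)^{-2j}=O(\alpha^{1/2})$.

For small $\alpha$, the whole run is therefore successful with probability at least $\pi$. On this event, $|\hat V|\le2R\kappa^{-1/2}$ at all times and $\mathcal E\to0$. Moreover $\sigma_d(\hat U)$ is bounded below independently of $\kappa$ and $\lambda$. By (19), $\mathcal L^\star(\Phi_t)\ge1-C/\kappa$ for all $t$, with $C$ independent of $\kappa$ and $\lambda$, and $\mathcal L^\star(\Phi_t)\to1$.

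Finally, epoch $j$ lasts of order $s_j^4/(\alpha\lambda)$ steps, and $s_j$ grows geometrically. Hence $|\Phi_t|\asymp(\alpha\lambda t)^{1/4}$ as $t\to\infty$. ∎
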